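# Sharp Delay Limits for Plant-Independent Command Extrapolation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much input delay can be compensated by filtering samples of a nominal control command, when the filter knows the actuator (a hold, a dead time and a fixed first-order lag) but not the plant. The undelayed loops have normalized gains and decay rate at least $\epsilon$. For linear time-invariant loops and linear time-invariant filters of any order, with sampling period at most one, the largest dead time is $\frac{\pi}{8\ell}\big(\ln\ell-\frac12\ln\ln\ell+O(1)\big)^2$ as $\epsilon\to0$, where $\ell=\ln(1/\epsilon)$. The truncated predictor of Shi, O'Connell and Chung tolerates only $O(\epsilon)$ on this class. For a class of nonautonomous Lipschitz loops the limit has order $\sqrt\epsilon$: a three-tap filter attains it, and no deterministic causal compensator does better.**

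## I. Introduction

Input delay is usually compensated by predicting the state with a plant model [2], [3]. For nonlinear plants the prediction must be approximated, for example by successive approximations [4] or by a learned operator [5]. Shi, O'Connell and Chung [1] studied Runge–Kutta predictors whose running time adds to the delay. They also derived a *truncated predictor*, which never evaluates the model and simply extrapolates the last two values of the nominal command. In their simulations it beat the full predictor at short delays and failed at longer ones. This raises the question of how far extrapolation can go with more samples and better coefficients.

Similar compensators are common in real-time hybrid testing, where delay can destabilize lightly damped structures [6], [7], and in networked systems [8]. Those works analyze particular compensator structures. In open loop, band-limited signals can be predicted arbitrarily well with coefficients that do not depend on the signal [9]. Such predictors have large gain outside the band, which matters once they sit inside a loop. Limits valid for all linear time-invariant (LTI) controllers are known for the delay margin problem [10], [11], where the plant is known and the delay is not. Here the delay is known and the plant is not. We are not aware of an earlier determination of the best delay in this setting.

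Three classical tools enter the proofs. The first is the harmonic description of sampled-data loops [12]. The second is Tannenbaum's conformal map for gain margins [13]. The third is the principle that weighted approximation through a delay is governed by an initial segment of the weight's impulse response [14], [15].

*Contribution & Organization*: We prove matching upper and lower bounds on the delay that a plant-independent filter can compensate, for a fixed actuator lag and a small decay rate $\epsilon$. Sec. II defines the loops and the actuator. Sec. III first treats nonautonomous Lipschitz loops. It then proves the main result for LTI loops and LTI filters, including the leading constant and the second-order term. Sec. IV evaluates the bounds numerically, and Sec. V concludes.

## II. Problem Formulation

### A. Notations

We use Euclidean and induced norms, $j=\sqrt{-1}$, and $\ell=\ln(1/\epsilon)$. The positive constants $c,C$ may change from line to line. They depend only on the actuator rate $\lambda$, as do the constants in error estimates and the meaning of "small $\epsilon$."

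We need two standard facts [16]. For $n=0,1$, the modified Bessel functions satisfy

$$I_n(x)=\sum_{k\ge0}\frac{(x/2)^{2k+n}}{k!\,(k+n)!}\sim\frac{e^x}{\sqrt{2\pi x}}\qquad(x\to\infty).\tag{1}$$

The Bernoulli polynomials $b_3(\theta)=\theta(\theta-\frac12)(\theta-1)$ and $b_4(\theta)=\theta^2(1-\theta)^2-\frac1{30}$ satisfy

$$\Big|\sum_{k\ne0}\frac{e^{-2\pi jk\theta}}{(2\pi jk)^n}\Big|=\frac{|b_n(\theta)|}{n!},\qquad 0\le\theta\le1.\tag{2}$$

### B. Undelayed Loops with a Decay Margin

A *loop* consists of error dynamics $\dot x=g(x,\eta,t)$ and a $C^1$ nominal controller $\bar\eta(x,t)$, in any dimensions. Write $\dot{\bar\eta}(x,\eta,t)=(\partial_x\bar\eta)g+\partial_t\bar\eta$.

**Assumption 1** (class $\mathcal N_\epsilon$). We have $x^\top g(x,\bar\eta(x,t),t)\le-\epsilon\|x\|^2$. Each $q\in\{g,\bar\eta,\dot{\bar\eta}\}$ vanishes at $(x,\eta)=0$ and satisfies

$$\|q(x,\eta,t)-q(x',\eta',t')\|\le2\big(\|x-x'\|+\|\eta-\eta'\|+(\|x\|+\|\eta\|)|t-t'|\big).$$

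This is a global version of the setting of [1], with Lyapunov function $\|x\|^2$ and no feedforward input.

**Assumption 2** (class $\mathcal L_\epsilon$). We have $g=Ax+B\eta$ and $\bar\eta=Kx$ with real constant matrices, and $A_c=A+BK$ satisfies

$$A_c+A_c^\top\preceq-2\epsilon I,\qquad\|A_c\|,\ \|B\|,\ \|K\|\le1.$$

Here $\|A\|\le2$, so $\mathcal L_\epsilon\subset\mathcal N_\epsilon$. Every exponentially stable loop of this linear form lies in some $\mathcal L_\epsilon$ after a change of state coordinates, input scale and time unit.

### C. Sampled Actuation with Delay

We use the actuator model of [1], with the same fixed rate $\lambda>0$ in each channel:

$$\dot\eta=-\lambda\eta+\lambda u_i,\qquad t\in[iT+\Delta,(i+1)T+\Delta).\tag{3}$$

The dead time $\Delta$ includes any computation time. We assume $0<T\le1$ throughout. Write $\Delta=(d+\theta)T$ with $d$ an integer and $0\le\theta<1$, and set

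$$\beta=T^3|b_3(\theta)|+T^4.$$

### D. Plant-Independent Filters

Let $y_i=\bar\eta(x(iT),iT)$. A *filter* is a minimally realized, proper, real rational function $F(z)$, applied to each channel as $u=Fy$. It may depend on $\epsilon,\lambda,T,\Delta$, but not on the loop. The truncated predictor of [1] is

$$F_{\rm tr}(z)=1+(\lambda^{-1}+\Delta)\frac{1-z^{-1}}T.\tag{4}$$

A filter is *universal* if it makes the closed loop internally exponentially stable for every member of $\mathcal L_\epsilon$. Let $\Delta^*(\epsilon)$ be the supremum of the delays for which a universal filter exists at some $T\le1$.

## III. Limits of Delay Compensation

We begin with a short filter that is optimal in order on $\mathcal N_\epsilon$. We then build a much stronger filter for $\mathcal L_\epsilon$ and prove a matching limit. Table I collects the results.

**Table I. Summary of delay limits ($\lambda$ fixed, $\epsilon\to0$)**

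| Loops | Compensator | Largest delay |
|---|---|---|
| $\mathcal L_\epsilon$ | Truncated predictor (4) | $O(\epsilon)$ |
| $\mathcal N_\epsilon$ | Three-tap filter (5) | at least $c\sqrt\epsilon$ |
| $\mathcal N_\epsilon$ | Any deterministic causal rule | at most $4\pi\sqrt\epsilon$ |
| $\mathcal L_\epsilon$ | Best LTI filter | $\frac\pi{8\ell}\big(\ln\ell-\frac12\ln\ln\ell+O(1)\big)^2$ |

### A. Three-Tap Compensation for Nonautonomous Loops

Formula (4) adds the corrections for lag and dead time. We compose them instead. With $h=\Delta+T$, let

$$v_i=y_i+h\,\frac{y_i-y_{i-1}}T,\qquad u_i=v_{i-1}+\frac{v_i-v_{i-1}}{1-e^{-\lambda T}}.\tag{5}$$

**Theorem III.1.** *Let $\epsilon$ be small.*

*(a) If $\Delta+T\le c\sqrt\epsilon$, then (5) globally exponentially stabilizes every loop in $\mathcal N_\epsilon$.*

*(b) Let $\Delta\ge4\pi\sqrt\epsilon$. For every deterministic rule that computes $u_i$ from the histories of $x,\eta,\bar\eta$ up to time $iT$, some scalar loop in $\mathcal N_\epsilon$ has an unbounded trajectory.*

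*Proof.* (a) Put $y(t)=\bar\eta(x(t),t)$ and $\tilde\eta=\eta-y$. By Assumption 1, solutions exist for all time and satisfy, almost everywhere,

$$\|\dot y\|+\|\ddot y\|\le C(\|x\|+\|\tilde\eta\|+\|\dot{\tilde\eta}\|),\qquad\tfrac d{dt}\|x\|\le-\epsilon\|x\|+2\|\tilde\eta\|.\tag{6}$$

A continuous solution of (3) is given on the $i$th hold interval by

$$\eta^\circ(t)=v_{i-1}+\frac{1-e^{-\lambda(t-iT-\Delta)}}{1-e^{-\lambda T}}(v_i-v_{i-1}).$$

Hence $\eta-\eta^\circ$ decays as $e^{-\lambda t}$.

For $t\ge3h$ in that interval, let $Z$ be the essential supremum of $\|\dot y\|+\|\ddot y\|$ on $[t-3h,t]$. Taylor's theorem gives $\|v_{i-1}-y(iT+\Delta)\|\le Ch^2Z$. For $t'\in[iT+\Delta,t]$ it also gives

$$\frac{v_i-v_{i-1}}T=\frac{y_i-y_{i-1}}T+h\,\frac{y_i-2y_{i-1}+y_{i-2}}{T^2}=\dot y(t')+O(hZ).$$

Since $\dot\eta^\circ=(1+O(T))(v_i-v_{i-1})/T$, at time $t$ we have

$$\|\eta^\circ-y\|+h\|\dot\eta^\circ-\dot y\|\le Ch^2Z.\tag{7}$$

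Define $\|f\|_\tau=\operatorname{ess\,sup}_{0\le t\le\tau}e^{\epsilon t/2}\|f(t)\|$ and $\Sigma=\|\tilde\eta\|_\tau+h\|\dot{\tilde\eta}\|_\tau$. From (6), $\|x\|_\tau\le\|x(0)\|+4\Sigma/\epsilon$. When $\epsilon\le2\lambda$, (6) and (7) therefore yield

$$\Sigma\le\Sigma_0+C(h^2/\epsilon+h)\Sigma.$$

Here $\Sigma_0$ is proportional to the size of the initial data and independent of $\tau$. For small $c$ we get $\Sigma\le2\Sigma_0$, so all signals decay at rate $\epsilon/2$.

(b) Let $D=4\pi\sqrt\epsilon$ and $\kappa_0(t)=2\epsilon(1-\cos(2\pi t/D))$. Consider

$$\dot x=-\epsilon x+|\eta-\kappa(t)x|,\qquad\bar\eta=\kappa(t)x,\qquad x(0)=1,$$

where $\kappa=\pm\kappa_0$, with one sign on each block $[nD,(n+1)D]$. Any such $\kappa$ is $C^1$, with $|\kappa|\le4\epsilon$, $|\dot\kappa|\le\sqrt\epsilon$, and $\dot\kappa$ Lipschitz with constant $\frac12$. So Assumption 1 holds.

Because $D\le\Delta$, the signal $\eta$ on a block does not depend on the sign chosen for that block. The two continuations $x_\pm$ are positive, and the triangle inequality gives

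$$\tfrac d{dt}(x_++x_-)\ge(\kappa_0-\epsilon)(x_++x_-).$$

The mean of $\kappa_0$ is $2\epsilon$, so one sign multiplies $x$ by at least $e^{\epsilon D}$. Choose that sign on each block in turn. ∎

**Remark 1.** The example depends on unpredictable time variation. The rest of this section shows that time-invariant linear loops allow delays larger than any positive power of $\epsilon$.

### B. Frequency Response under Periodic Sampling

For a loop in $\mathcal L_\epsilon$, define

$$G(s)=K(sI-A)^{-1}B,\qquad M(s)=K(sI-A_c)^{-1}B,$$

$$H(s)=F(e^{sT})\,\frac{1-e^{-sT}}{sT}\,\frac{\lambda e^{-s\Delta}}{s+\lambda},\qquad E(s)=1-H(s).$$

Assumption 2 gives

$$\|M(j\omega)\|\le1/\delta(\omega),\qquad\delta(\omega)=\max\{\epsilon,|\omega|-1\}.\tag{8}$$

Fix $s=j\omega$ with $|\omega|\le\pi/T$, and put $\nu_k=2\pi jk/T$ and $s_k=s+\nu_k$. For $k\ne0$ we have $|s_k|\ge\pi|k|/T>3$, and hence $\|(s_kI-A)^{-1}\|\le3/|s_k|$. The aliased frequencies contribute

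$$R=\sum_{k\ne0}H(s_k)G(s_k)=H(s)\rho[G],\qquad\rho[G]=s(s+\lambda)\sum_{k\ne0}\frac{e^{-2\pi jk\theta}G(s_k)}{s_k(s_k+\lambda)}.$$

The closed loop has a finite-dimensional period map. It acts on $x$, $\eta$, the filter state and the commands in transit.

**Lemma III.2.** *If $F$ is stable, then $e^{sT}$ is an eigenvalue of the period map exactly when*

$$\Xi=I-R+M(s)\big(E(s)I-R\big)$$

*is singular.*

*Proof.* An eigenvector corresponds to a nonzero complex solution that is multiplied by $e^{sT}$ in each period. Write $y_i=e^{siT}y$. Since the filter and the lag are stable, $y$ determines their states, and $\eta(t)=\sum_kH(s_k)ye^{s_kt}$. With $x(t)=\sum_kx_ke^{s_kt}$, the remaining equations are

$$(s_kI-A)x_k=H(s_k)By,\qquad y=\sum_kKx_k.$$

These determine $x_k$ for $k\ne0$, with decay of order $|k|^{-3}$. What is left is equivalent to

$$Kx_0=(I-R)y,\qquad(sI-A_c)x_0=B(R-E(s)I)y.$$

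Thus $y$ determines $x_0$, and the two equations are compatible exactly when $\Xi y=0$. Conversely, any such $y\ne0$ defines a solution through these series. ∎

**Lemma III.3.**

*(a) Every loop in $\mathcal L_\epsilon$ has $\|\rho[G]\|\le\pi T$.*

*(b) Let $|\omega|\le2$. If a function $G$ satisfies $\|G(s_k)-G_\infty/\nu_k\|\le\kappa|\nu_k|^{-2}$ for all $k\ne0$, with $\|G_\infty\|\le\kappa$, then $\|\rho[G]\|\le C\kappa\beta$. In particular, $\|\rho[G]\|\le C\beta$ on $\mathcal L_\epsilon$.*

*(c) Let $\omega=\frac12$ and $\Psi(p)=\rho[1/(\,\cdot+p)]$. Then $\max_{1/2\le p\le3/4}|\Psi(p)|\ge c\beta$.*

*Proof.* (a) The $k$th term, including the factor $s(s+\lambda)$, has norm at most $3T/(\pi k^2)$.

(b) Use $1/(s_k(s_k+\lambda))=\nu_k^{-2}+O(|\nu_k|^{-3})$ and (2) with $n=3$. Loops in $\mathcal L_\epsilon$ meet the hypothesis with $G_\infty=KB$ and $\kappa=C$, because

$$(s_kI-A)^{-1}-\nu_k^{-1}I=\nu_k^{-1}(s_kI-A)^{-1}(A-sI).\tag{9}$$

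(c) Call the maximum $m$. The same expansion, applied to $\Psi(\frac12)$ and to $\Psi(\frac12)-\Psi(\frac34)$, gives

$$m\ge cT^3|b_3(\theta)|-CT^4,\qquad m\ge cT^4|b_4(\theta)|-CT^5.$$

The polynomials $b_3,b_4$ have no common zero. Adding $T$ times the first inequality to the second gives $m\ge cT^4$ for all $T$ below some $T_0>0$. The first inequality then gives $m\ge c\beta$.

On the compact set $T_0\le T\le1$, $0\le\theta\le1$, the function $m$ is continuous. It is also positive, since $\Psi$ is meromorphic in $p$ with a pole at $-s_1$ and so cannot vanish on an interval. ∎

### C. A High-Order Predictive Filter

By (8), it is enough for the error $E$ to be of order $\epsilon$ on $|\omega|\le1$ and to grow linearly outside that band. The following design uses this freedom up to a peak gain $N$.

**Theorem III.4.** *There is a constant $C_0=C_0(\lambda)\ge2$ with the following property. Let $0<\epsilon\le1\le N$ and $a=\frac2\pi\big(N+\ln(N/\epsilon)\big)$. If*

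$$\frac{I_0(2\sqrt{a\Delta})}N+C_0\Big(aT+\frac\beta\epsilon\Big)<1,\tag{10}$$

*then a universal filter with finite impulse response exists.*

*Proof.* Denote the first term of (10) by $\vartheta$. Then $aT<\frac12$ and $\vartheta e^{aT}\le\vartheta+2aT<1$. We construct $F=F_1F_2$.

*Step 1: hold, lag and fractional delay.* Put $\nabla=1-z^{-1}$ and $\xi=-\ln(1-\nabla)$. Let $F_1$ be the Taylor polynomial of degree four in $\nabla$ of

$$\frac\xi\nabla\,e^{\theta\xi}\Big(1+\frac\xi{\lambda T}\Big).$$

Define $J(s)=F_1(e^{sT})\frac{1-e^{-sT}}{sT}\frac{\lambda}{s+\lambda}e^{-s\theta T}$.

If $|\omega T|\le\frac12$, then $\xi=j\omega T$ at $z=e^{j\omega T}$, and the Taylor remainder gives

$$|1-J(j\omega)|\le C|\omega T|^5\frac{\lambda+1/T}{|j\omega+\lambda|}\le C|\omega T|^4.$$

If $\frac12\le|\omega T|\le\pi$, then $|J(j\omega)|\le C(\lambda+1/T)/|j\omega+\lambda|\le C$. Hence

$$|1-J(j\omega)|\le C|\omega T|^4,\qquad|\omega|\le\pi/T.\tag{11}$$

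*Step 2: integer delay.* Let $\varphi(\omega)=\max\{0,\ln(N/\delta(\omega))\}$. It is supported in $|\omega|\le N+1\le\pi a<\pi/T$, and

$$\frac1\pi\int\varphi=\frac2\pi\big(\ln(N/\epsilon)+N-\epsilon\big)\le a.$$

Expand $\varphi(\omega)=\gamma_0/2+\sum_{n\ge1}\gamma_n\cos(n\omega T)$ on $|\omega|\le\pi/T$. Then $|\gamma_n|\le aT$. The coefficients are absolutely summable, since $\varphi$ is continuous and piecewise smooth. For $S(z)=\sum_{n\ge1}\gamma_nz^{-n}$ and $z=e^{j\omega T}$,

$$|e^{-S}|=e^{\gamma_0/2}\min\{1,\delta/N\}.$$

Let $U$ consist of the terms of $e^S$ through $z^{-d}$. There are $\binom dk$ tuples of $k$ positive integers with sum at most $d$. On the unit circle, therefore,

$$|U|\le\sum_{k\ge0}\frac{(aT)^k}{k!}\binom dk\le\sum_{k\ge0}\frac{(a\Delta)^k}{(k!)^2}=\vartheta N.$$

The series $Ue^{-S}$ is absolutely summable. Its constant term is one, and the coefficients of $z^{-1},\dots,z^{-d}$ vanish. A sufficiently long partial sum $Q$ satisfies

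$$|Q(e^{j\omega T})|\le\vartheta e^{aT}\min\{N,\delta(\omega)\}.\tag{12}$$

Set $F_2=z^d(1-Q)$, which is causal. Then

$$H=J(1-Q),\qquad E=Q+(1-J)(1-Q).$$

*Step 3: stability.* By (8) and (12),

$$\|\Xi-I\|\le\vartheta+2aT+\frac{|1-J|\,|1-Q|}\delta+\Big(1+\frac1\delta\Big)\|R\|.$$

For $|\omega|\le2$ we have $\epsilon\le\delta\le1$, $|1-Q|\le2$ and $|H|\le C$. By (11) and Lemma III.3(b), the last two terms total at most $C\beta/\epsilon$.

For $2\le|\omega|\le\pi/T$ we have $\delta\ge|\omega|/2$, $|1-Q|\le2N$ and $|H|\le CN$. By (11) and Lemma III.3(a), the last two terms total at most $CNT\le CaT$.

For large enough $C_0$, condition (10) thus gives $\|\Xi-I\|<1$. By Lemma III.2, no loop in $\mathcal L_\epsilon$ has a period-map eigenvalue on the unit circle.

Finally, the loops $(A_c-\tau BK,\tau B,K)$, $0\le\tau\le1$, all belong to $\mathcal L_\epsilon$. At $\tau=0$ the closed loop is a cascade of stable systems. Continuity of eigenvalues gives stability at $\tau=1$. ∎

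**Remark 2.** The same filter locally exponentially stabilizes any autonomous $C^1$ loop whose linearization at the equilibrium lies in $\mathcal L_\epsilon$. Indeed, the derivative of its period map is the period map of the linearization.

### D. Accuracy Forced by Lightly Damped Loops

For the converse, we first show that stability alone forces accurate prediction on almost the whole band. In particular, aliasing cannot be used to avoid this requirement.

**Lemma III.5.** *Let $\epsilon$ be small, and let $F$ stabilize every single-input loop of order at most three in $\mathcal L_\epsilon$. Then $F$ is stable, $\beta\le C\epsilon$, and*

$$|E(j\omega)|\le C\epsilon\quad\text{on }\ \Omega=\{\omega:2\epsilon\le|\omega|\le1-\epsilon\}.$$

*Proof.* A loop with $B=K=0$ shows that $F$ is stable. By conjugate symmetry, fix a positive $\omega\in\Omega$. For $\mu=\mu_1+j\mu_2$ with $|\mu|\le\frac12$, $q\in\{0,\frac14\}$ and $p\in[\frac12,\frac34]$, let

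$$M_1(s)=\frac{\mu_1(s+\epsilon)-\mu_2\omega}{(s+\epsilon)^2+\omega^2},\qquad M_2(s)=\frac q{s+p-q}.$$

The function $M=M_1+M_2$ has a realization with

$$A_c=\begin{bmatrix}-\epsilon&\omega&0\\-\omega&-\epsilon&0\\0&0&q-p\end{bmatrix},\qquad\|B\|=\|K\|=\sqrt{|\mu|+q}.$$

This loop is in $\mathcal L_\epsilon$ and has $G=M/(1+M)$. Put $G_2(s)=q/(s+p)$, so that

$$G-G_2=\frac{M_1}{(1+M_1+M_2)(1+M_2)}.$$

At $s_k$, $k\ne0$, we have $|M_1|+|M_2|\le1/(|s_k|-1)\le\frac12$. Applying (9) to the oscillator block gives $(G-G_2)(s_k)=\mu_1/\nu_k+O(|\mu||\nu_k|^{-2})$. Lemma III.3(b) then yields

$$|\rho[G]-\rho[G_2]|\le C\beta|\mu|.\tag{13}$$

The map

$$\mu\mapsto\zeta=M_1(j\omega)=\frac{j\omega\mu+\epsilon\mu_1}{\epsilon(\epsilon+2j\omega)}$$

is a real-linear bijection with $|\mu|\le5\epsilon|\zeta|$. For $r\le1/(10\epsilon)$, we may therefore regard $\Xi$ as a continuous function on the disc $|\zeta|\le r$. By Lemma III.2, it has no zero there.

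On the boundary of the disc, (13), Lemma III.3(a) and $|M_2(j\omega)|\le1$ give

$$\big|\Xi-\zeta(E-H\rho[G_2])\big|\le C(1+|H|)(1+\beta\epsilon r^2).$$

If $r|E-H\rho[G_2]|$ exceeded the right side, $\Xi$ would wind once around zero along the boundary and would vanish inside. Taking $1/r=10\sqrt{\epsilon(\epsilon+\beta)}$, we conclude that

$$|E-H\rho[G_2]|\le C(1+|H|)\sqrt{\epsilon(\epsilon+\beta)}.\tag{14}$$

First take $q=0$. Since $\beta\le2$ and $|H|\le1+|E|$, for small $\epsilon$ we obtain

$$|E|\le C\sqrt{\epsilon(\epsilon+\beta)}\le\tfrac12.$$

In particular, $\frac12\le|H|\le\frac32$.

Next take $q=\frac14$, $\omega=\frac12$ and the maximizing $p$ from Lemma III.3(c). Then (14) gives $\beta\le C\sqrt{\epsilon(\epsilon+\beta)}$, so $\beta\le C\epsilon$. Substituting this into the bound on $E$ finishes the proof. ∎

### E. The Largest Delay for Time-Invariant Filters

We can now state the main result. Put $X_\epsilon=\ln\ell-\frac12\ln\ln\ell$.

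**Theorem III.6.** *Fix $\lambda>0$. For small $\epsilon$ and any $0<T\le1$, the following hold.*

*(a) If $\beta\le c\epsilon$ and $\Delta\le\frac\pi{8\ell}(X_\epsilon-1)^2$, a universal filter with finite impulse response exists.*

*(b) If an LTI filter of any order stabilizes all single-input loops of order at most three in $\mathcal L_\epsilon$, then $\beta\le C\epsilon$ and $\Delta\le\frac\pi{8\ell}(X_\epsilon+C)^2$.*

*Consequently,*

$$\Delta^*(\epsilon)=\frac\pi{8\ell}\Big(\ln\ell-\tfrac12\ln\ln\ell+O(1)\Big)^2.\tag{15}$$

*Proof.* Let $a_0=2\ell/\pi$.

(a) Take $N=\ell/\ln\ell$ in Theorem III.4. Then $a\le a_0(1+2/\ln\ell)$, so

$$2\sqrt{a\Delta}\le(X_\epsilon-1)(1+1/\ln\ell)\le X_\epsilon.$$

By (1), $I_0(X_\epsilon)/N\to1/\sqrt{2\pi}<\frac12$. Also $aT\to0$, because $T^4\le c\epsilon$. Thus (10) holds with $c=1/(4C_0)$.

(b) The bound on $\beta$ is Lemma III.5. We bound the delay in three steps.

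*Step 1: control outside the band.* Consider the scalar loops $A=-1$, $B=1$, $K\in[0,\frac12]$. Let $P(z)$ be their common transfer function from $u_i$ to $x(iT)$. It is rational and stable, and it has a zero of order at least $d+1$ at infinity.

Stability requires $KF(z)P(z)\ne1$ for $|z|\ge1$. Hence $FP/2$ omits $[1,\infty)$ there. Following [13], use the principal square root to define

$$\psi=\frac{1-\sqrt{1-FP/2}}{1+\sqrt{1-FP/2}},\qquad\text{so that}\quad FP=\frac{8\psi}{(1+\psi)^2}.$$

This function is analytic with $|\psi|<1$, and the Schwarz lemma gives $|\psi(z)|\le|z|^{-d-1}$. With $z=e^{sT}$, put

$$Y(s)=(1+\psi)^2\big(1-(s+1)FP\big)=(1+\psi)^2-8(s+1)\psi.$$

Since $(d+1)T>\Delta$,

$$|Y(s)-1|\le11(1+|s|)e^{-\Delta\operatorname{Re}s},\qquad\operatorname{Re}s\ge0.\tag{16}$$

For $s=j\omega$ with $\omega\in\Omega$, the series in Lemma III.2 gives

$$FP=\sum_k\frac{H(s_k)}{s_k+1}=H(s)\Big(\frac1{s+1}+\rho[1/(\,\cdot+1)]\Big).$$

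Lemmas III.3(b) and III.5 therefore imply

$$|Y(j\omega)|\le C\epsilon,\qquad\omega\in\Omega.\tag{17}$$

*Step 2: a weighted contour integral.* For $\operatorname{Re}s>0$, let

$$W(s)=\exp\Big(\frac\ell\pi\int_\Omega\frac{d\omega}{s-j\omega}\Big).$$

The function $\ln|W|$ is the Poisson integral of $\ell\,\mathbf 1_\Omega$. Thus $|W|\le1/\epsilon$. Almost everywhere, the boundary modulus is $1/\epsilon$ on $\Omega$ and one elsewhere. By (16) and (17), the boundary values satisfy

$$|WY|\le C(1+|\omega|).\tag{18}$$

The exponent of $W$ is the Laplace transform of the bounded function

$$\gamma(t)=a_0\int_{2\epsilon}^{1-\epsilon}\cos(\omega t)\,d\omega.$$

So $W-1$ is the Laplace transform of $w=\sum_{n\ge1}\gamma^{*n}/n!$, where $*$ denotes convolution.

Let $0<D\le\min\{\Delta,1\}$. On $[0,D]$ we have $\gamma\ge a_1:=a_0(1-3\epsilon)\cos D$. It follows that

$$w(t)\ge w_1(t):=\sum_{n\ge1}\frac{a_1^nt^{n-1}}{n!\,(n-1)!}=\sqrt{\frac{a_1}t}\,I_1(2\sqrt{a_1t}),\qquad0<t\le D.\tag{19}$$

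Take $\sigma>1/D$ and $\alpha>0$. By (16), the function $W(Y-1)e^{sD}/(s+\sigma)^3$ decays like $|s|^{-2}$ throughout $\operatorname{Re}s\ge\alpha$. Its integral along $\operatorname{Re}s=\alpha$ therefore vanishes. Laplace inversion gives

$$\frac1{2\pi j}\int_{\operatorname{Re}s=\alpha}\frac{WYe^{sD}}{(s+\sigma)^3}\,ds=\frac{D^2}2e^{-\sigma D}+\int_0^Dw(D-t)\frac{t^2}2e^{-\sigma t}\,dt.$$

Let $\alpha\downarrow0$. Dominated convergence and (18) bound the left side by

$$C\int_{\mathbb R}\frac{1+|\omega|}{(\omega^2+\sigma^2)^{3/2}}\,d\omega\le\frac C\sigma.$$

On the right side, keep only $0\le t\le1/\sigma$. Since $w_1$ is positive and increasing, this side is at least $w_1(D-1/\sigma)/(6e\sigma^3)$. Hence

$$w_1(D-1/\sigma)\le C\sigma^2.\tag{20}$$

*Step 3: choice of parameters.* Let $X=X_\epsilon+\Gamma$ for a constant $\Gamma>0$, and suppose that $\Delta\ge\pi X^2/(8\ell)$. Take

$$D=\frac{\pi X^2}{8\ell}=\frac{X^2}{4a_0},\qquad\sigma=\frac{2a_0}X,\qquad t=D-\frac1\sigma=D\Big(1-\frac2X\Big).$$

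For small $\epsilon$ these are admissible in Step 2, and they satisfy $2\sqrt{a_1t}\ge X-3$ and $\sqrt{a_1/t}\ge\sigma/2$. Now (19) and (20) give $I_1(X-3)\le C\ell/X$. By (1),

$$e^X\sqrt X\le C\ell,$$

with $C$ independent of $\Gamma$. On the other hand, $e^X\sqrt X=e^\Gamma\ell\sqrt{X/\ln\ell}\ge e^\Gamma\ell/2$. Fixing $\Gamma$ with $e^\Gamma>2C$ gives a contradiction, which proves (b).

The condition $\beta\le c\epsilon$ holds for all sufficiently small $T$, so (15) follows. ∎

**Remark 3.** In (a), $O(\ell^8)$ nonzero taps suffice if $X_\epsilon-1$ is replaced by $X_\epsilon-C$. To see this, make three changes in Step 2 of Theorem III.4.

1. Replace $\varphi$ by its chord on $1+\epsilon\le|\omega|\le1+1/\ell$. By convexity this majorizes $\varphi$. The new function is $O(\ell^2)$-Lipschitz, and $a$ increases by $O(1)$.
2. Expand in powers of $z^{-r}$, where $r$ is an integer with $rT\in[1/\ell,2/\ell]$, and use the Fejér mean of degree $\lceil\ell^4\rceil$. This mean is nonnegative, has uniform error $o(1)$, and has no larger coefficients. Thus $|e^{-S}|\le C\min\{1,\delta/N\}$ at all frequencies, and $|U|\le I_0(2\sqrt{a\Delta})$ as before.
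3. Since $|S|\le C\ell^4$, truncate the exponential series for $e^{-S}$ after $O(\ell^4)$ terms, with error at most $\epsilon/N$.

For a large enough constant in $X_\epsilon-C$, the resulting $Q$ satisfies $|Q|\le\frac12\min\{N,\delta\}$. Step 3 of that proof then applies.

### F. Comparison with the Truncated Predictor

**Corollary III.7.** *For fixed $\lambda$ and small $\epsilon$, the filter (4) is universal only if $\Delta+T\le C\epsilon$.*

*Proof.* By Theorem III.6(b), universality forces $h=\Delta+T\to0$ as $\epsilon\to0$. Expanding at $s=j/2$ gives

$$E(s)=\frac{s(\lambda T/2+sh)}{s+\lambda}+O(h^2).$$

Thus $|E(j/2)|\ge ch$, and Lemma III.5 gives $h\le C\epsilon$. ∎

**Remark 4.** The derivation of (4) in [1] assumes that $1/\lambda$, $\Delta$ and $T$ are comparably small, whereas we hold $\lambda$ fixed. Formula (4) depends on lag and dead time only through their sum. For the best filter they play different roles: dead time is limited by (15), while a fixed lag of any size affects only the $O(1)$ term.

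## IV. Numerical Analysis

Theorem III.4 also gives explicit delays at finite $\epsilon$. Take $N=5$. Since $I_0(3)<4.89$, condition (10) holds for every $\Delta\le9/(4a)$ once $T$ is small enough. Table II compares this guarantee with the limit of Theorem III.1(b). The entries are evaluations of the proved bounds, not simulations.

**Table II. Delay bounds in normalized time**

| $\epsilon$ | $10^{-2}$ | $10^{-4}$ | $10^{-6}$ | $10^{-12}$ |
|---|---|---|---|---|
| Achievable on $\mathcal L_\epsilon$ | 0.31 | 0.22 | 0.17 | 0.10 |
| Impossible on $\mathcal N_\epsilon$ | 1.3 | 0.13 | 0.013 | $1.3\times10^{-5}$ |

Reducing the decay rate by ten orders of magnitude reduces the guaranteed delay on $\mathcal L_\epsilon$ by a factor of about three. By (12), the predictive factor $F_2$ has peak gain below six in every column. The factor $F_1$ has peak gain $O(1+1/(\lambda T))$, as does (4) at these delays.

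These guarantees require fast sampling and an accurately known delay. Both requirements apply to every universal filter. Theorem III.6(b) bounds the sampling period. If one filter is universal at two delays with the same $T$, that theorem and Lemma III.5 at $\omega=\frac12$ force the delays to differ by $O(\epsilon)$.

## V. Conclusion

We determined how far the command extrapolation of [1] can be improved for a known actuator with fixed lag. On the nonautonomous class $\mathcal N_\epsilon$, three taps reach the optimal order $\sqrt\epsilon$. On the linear class $\mathcal L_\epsilon$, the best LTI filter raises the tolerable delay from $O(\epsilon)$ to $(\pi/8+o(1))(\ln\ln(1/\epsilon))^2/\ln(1/\epsilon)$. Single-input loops of order at most three already prevent any further gain by such filters. The best delay for time-varying or adaptive compensators on $\mathcal L_\epsilon$ is not determined here.
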